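\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[boxruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cO}{\overline{\Omega}}

\title{Optical tomography from one experiment: uniqueness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many experiments are needed to recover the optical parameters in the stationary radiative transfer equation. The classical uniqueness theory uses the whole albedo operator, while online algorithms see one incoming--outgoing pair at a time. We show that, for isotropic scattering, one pair already determines both the attenuation and the scattering coefficient. In three dimensions any one pencil beam suffices, in any convex domain. In a convex polyhedron one diffuse or collimated illumination placed away from the edges suffices, and the recovery is H\"older stable with respect to a Wasserstein-type norm of the data. In two dimensions, where the problem is formally determined, we prove uniqueness in convex polygons for media known near one side, and in smooth strictly convex domains for media known near the entry point of a pencil beam. No smallness or genericity is assumed. The proofs rest on the observation that scattering turns the edges of the domain, and the beam itself, into X-ray sources.
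\end{abstract}

\maketitle

\section{Introduction}

Optical tomography images the interior of a body from the light that comes out of it. It is used in medical imaging and in remote sensing, see the reviews~\cite{Arridge,Bal}. In one experiment, light is sent in through the boundary and the outgoing light is recorded. Every experiment costs time in the laboratory and transport solves in the reconstruction, so one would like to know how many are needed.

The light obeys the radiative transfer equation (RTE). With isotropic scattering it is
\begin{equation}\label{eqn:RTE}
v\cdot\nabla_xf+\sigma(x)f=\kappa(x)\langle f\rangle\,,\qquad \langle f\rangle(x)=\int_{\Sp}f(x,v)\rd v\,.
\end{equation}
Here $x$ lies in a bounded open convex set $\Omega\subset\RR^d$, $d=2,3$, and $\mathrm{d}v$ is the normalized measure on the unit sphere $\Sp$. We call $(\sigma,\kappa)$ a \emph{medium} if the attenuation $\sigma$ and the scattering coefficient $\kappa$ belong to $C^\infty(\cO)$ and $0<\kappa\le\sigma$ on $\cO$. The case $\kappa=\sigma$, in which no light is absorbed, is called \emph{critical}. Let $\Gamma_-$ and $\Gamma_+$ be the sets of incoming and outgoing pairs $(x,v)\in\partial\Omega\times\Sp$, and let $n$ be the outer normal. The albedo operator maps the incoming flux to the outgoing flux:
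\begin{equation*}
\mathcal{A}:\ \phi=|n\cdot v|f|_{\Gamma_-}\ \mapsto\ \psi=(n\cdot v)f|_{\Gamma_+}\,.
\end{equation*}
An \emph{illumination} is a nonzero finite nonnegative measure $\phi$, and a \emph{pencil beam} is a Dirac mass. One experiment is one pair $(\phi,\psi)$.

Most of the analytical theory assumes that all of $\mathcal{A}$ is known. Choulli and Stefanov~\cite{CS} proved uniqueness by separating the singular parts of its kernel, and the planar case is treated in~\cite{SU}. Stability is studied in~\cite{BJ08,BJ18}, and its deterioration in thick media in~\cite{CLW,DFRV}. Single-scattering tomography~\cite{FMS} and convexification~\cite{KLNY} use less data, but the source still runs through a continuum of positions. Results with one measurement are known for the time-dependent equation~\cite{KP,MY,Acosta}. They require an initial state that fills the domain with light.

For the stationary equation, the results closest to ours are those of Anikonov, Kovtanyuk and Prokhorov~\cite{AKP} and of I-K.~Chen and Kawagoe~\cite{CK}. They design an inflow with a jump. The jump travels along straight lines and yields the integrals of $\sigma$ over them, so the illumination itself has to supply every line that is used. One can also view $\psi$ as an attenuated X-ray transform of the unknown source $\kappa\langle f\rangle$. Finding both the attenuation and the source is the identification problem of emission tomography. Its solution is not unique in general. Stefanov~\cite{Stefanov} proved local uniqueness near generic pairs under a non-trapping condition, and Holman and Richardson~\cite{HR} used singularities of the data to recover piecewise constant attenuations.

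In computation, K.~Chen, Li and Liu~\cite{CLL} proposed to collect the data online. Working on the unit square, they draw one pencil beam at random and take a stochastic gradient step for the mismatch of this one pair. The experiments end when the current pair passes a stopping test. The aim is to use no more experiments than necessary. Their error analysis concerns the linearized problem, and it leaves open what the sampled pairs determine.

A pencil beam crosses the domain along one line, so one might expect a single sample to leave most of the medium undetermined. We prove that it determines all of it.
\begin{itemize}
\item[1.] In three dimensions, one pencil beam determines $(\sigma,\kappa)$ in any convex domain. In a convex polyhedron, so does any illumination that is admissible at one interior point of one edge (Theorem~\ref{thm:3d}). Admissible means that no light is injected near that point and no sharp beam is aimed at it. A diffuse source on a small patch of one face is an example.
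\item[2.] In a convex polygon, any illumination that is admissible at a vertex determines $(\sigma,\kappa)$, provided the medium is known near one side ending at that vertex. In the critical case it is enough that the medium be analytic there. In a smooth strictly convex planar domain, one pencil beam suffices if the medium is known near its entry point (Theorem~\ref{thm:2d}).
\item[3.] In a convex polyhedron, if the illumination is admissible on all edges, both coefficients depend H\"older continuously on $\psi$, measured in a weak norm (Theorem~\ref{thm:stability}).
\end{itemize}
These statements hold for every medium, of any optical thickness. In a polyhedron one does not even need to know the illumination to find $\sigma$. To our knowledge, they are the first global results for~\eqref{eqn:RTE} that use a single localized illumination.

The mechanism is the following. Scattered light reaches every edge of the domain, so the source $\kappa\langle f\rangle$ is positive there. The outgoing intensity therefore has a kink across the lines through the edge, and on its way out the kink is damped by $\exp(-\int\sigma)$. Light scattered elsewhere does not affect it after an average over directions. The kink of a Radon transform at a corner is well known (see for example~\cite{Katsevich}), and corners play a related role in wave scattering~\cite{BPS}. Here we use the kink as a probe of the whole interior. In the plane there are only finitely many corners, and we have to use the singularity to all orders.

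Section~2 collects the facts on X-ray transforms that we need. In Section~3 we prove uniqueness, and in Section~4 stability. Section~5 gives examples and lists what remains open.

\section{X-ray transforms}\label{sec:xray}

We write $\ell(x,v)$ for the oriented line through $x$ with direction $v$. Through entry and exit points, both $\Gamma_-$ and $\Gamma_+$ are identified with the set of oriented lines that meet $\Omega$. Functions on $\Omega$ are extended by zero unless we say otherwise. Put
\begin{equation*}
Dh(x,v)=\int_0^\infty h(x+tv)\rd t\,,\quad Xh(\ell)=\int_\ell h\,,\quad
E(x,y)=e^{-\int_{[x,y]}\sigma}\,,\quad E_+=e^{-D\sigma}\,.
\end{equation*}
For a finite signed measure $q$ on $\Omega\times\Sp$, the attenuated X-ray transform $R_\sigma q$ is the measure on lines given by
\begin{equation}\label{eqn:R}
\langle R_\sigma q,g\rangle=\int g(\ell(y,v))\,E_+(y,v)\,q(\mathrm{d}y,\mathrm{d}v)\,.
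\end{equation}
A measure $S$ on $\Omega$ is identified with $S(\mathrm{d}y)\rd v$. We measure the data in the norm
\begin{equation*}
\|\psi\|_\ast=\sup\{\langle\psi,g\rangle:\ \|g\|_{\Lip}\le1\}\,,
\end{equation*}
where $\|g\|_\Lip$ is the sum of the supremum and the Lipschitz constant of $g$ on $\Gamma_+\subset\RR^d\times\Sp$. This norm is weaker than the total variation and the $L_2$ norm. Norms of this type were used for the full albedo operator in~\cite{BJ18}.

We first recall Novikov's inversion formula~\cite{Novikov}, in the form given by Natterer~\cite{Natterer}.

\begin{theorem}\label{thm:novikov}
Let $\alpha,w\in C_c^\infty(\RR^2)$ be real. For $\theta\in\Sp^1$ let $\theta^\perp$ be its rotation by $\pi/2$, and let $\mathcal{H}$ be the Hilbert transform in $s$. Put
\begin{equation*}
W(\theta,s)=\int_{x\cdot\theta=s}e^{-D\alpha(x,\theta^\perp)}w(x)\rd x\,,\qquad
k(\theta,s)=\frac12(1+i\mathcal{H})\int_{x\cdot\theta=s}\alpha(x)\rd x\,.
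\end{equation*}
Then, with $\mathrm{d}\theta$ the arc length,
\begin{equation*}
w(x)=\frac1{4\pi}\operatorname{Re}\operatorname{div}\int_{\Sp^1}\theta\,e^{D\alpha(x,\theta^\perp)}\big(e^{-k}\mathcal{H}e^{k}W\big)(\theta,x\cdot\theta)\rd\theta\,.
\end{equation*}
\end{theorem}

We use it in a dual form, which applies to measures.

\begin{lemma}\label{lemma:dual}
Let $\sigma,\zeta\in C^\infty(\cO)$ and let $S$ be a finite signed measure on $\Omega$. Then
\begin{equation*}
|\langle S,\zeta\rangle|\le C\|\zeta\|_{C^3}\|R_\sigma S\|_\ast\,,
\end{equation*}
where $C$ depends only on $\Omega$ and a bound for $\|\sigma\|_{C^3}$.
\end{lemma}

\begin{proof}
By~\eqref{eqn:R} it suffices to find $g$ with $\|g\|_\Lip\le C\|\zeta\|_{C^3}$ and
\begin{equation}\label{eqn:adjoint}
\int_\Sp g(\ell(x,v))E_+(x,v)\rd v=\zeta(x)\,,\qquad x\in\Omega\,.
\end{equation}
Extend $\sigma$ and $\zeta$ to smooth functions with comparable $C^3$ norms, supported in a fixed ball. Call the first extension $\alpha$.

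Let $d=2$. Multiply the formula of Theorem~\ref{thm:novikov} by $\zeta$ and integrate by parts. This gives $\int w\zeta\rd x=\iint Wg^0\rd s\rd\theta$, where
\begin{equation*}
g^0=\frac1{4\pi}\operatorname{Re}\,e^{k}\mathcal{H}\Big(e^{-k}\int_{x\cdot\theta=s}e^{D\alpha(x,\theta^\perp)}\,\theta\cdot\nabla\zeta\rd x\Big)\,.
\end{equation*}
On functions with support in a fixed compact set, $\mathcal{H}$ is bounded from $C^{j+1}$ to $C^j$. Hence $\|g^0\|_{C^1}\le C\|\zeta\|_{C^3}$. Since $w$ is arbitrary, $\int g^0(\theta,x\cdot\theta)e^{-D\alpha(x,\theta^\perp)}\rd\theta=\zeta(x)$. If $b$ is the exit point of $\ell(x,v)$, then $e^{-D\alpha(x,v)}=E_+(x,v)e^{-D\alpha(b,v)}$. The last factor is Lipschitz on $\Gamma_+$, so $g=2\pi g^0e^{-D\alpha(b,v)}$ has the required properties.

Let $d=3$. For $m\in\Sp$, apply this construction in every plane orthogonal to $m$. We get a function $g_m$ on the lines orthogonal to $m$, and the same estimates show that it is Lipschitz jointly in $m$ and the line. Let $g(\ell(x,v))$ be the average of $g_m(\ell(x,v))$ over the circle $m\perp v$. Averaging the planar identities over $m\in\Sp$ gives~\eqref{eqn:adjoint}.
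\end{proof}

The next two lemmas invert $D$ when the sources lie on segments. They are variants of classical results~\cite{HSSW,Tuy,Grangeat}. We give proofs because our sources touch the support, where the function may jump.

\begin{lemma}\label{lemma:segment}
Let $d=3$, let $h\in C(\cO)$, and let $I$ be a segment of positive length. If $Dh(a,v)=0$ for all $a\in I$ and $v\in\Sp$, then $h=0$.
\end{lemma}

\begin{proof}
Take a half-plane bounded by the line of $I$, and identify it with $\{y=y_1+iy_2:\ y_2>0\}$. For $j\ge0$ and $\operatorname{Im}s\le0$ put
\begin{equation*}
C_j(s)=\int_{y_2>0}h(y)\frac{(\bar y-s)^j}{(y-s)^{j+1}}\rd y_1\rd y_2\,.
\end{equation*}
The kernel is bounded by $|y-s|^{-1}$. So $C_j$ is continuous for $\operatorname{Im}s\le0$ and holomorphic for $\operatorname{Im}s<0$. For $s\in I$, polar coordinates give $C_j(s)=\int_0^\pi Dh(s,e^{i\theta})e^{-i(2j+1)\theta}\rd\theta=0$. By Schwarz reflection, $C_j\equiv0$.

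Since $-2iy_2=(\bar y-s)-(y-s)$, it follows that $\int h\,y_2^j(y-s)^{-j-1}=0$ for all $j$. Expanding in $1/s$ gives $\int h\,y_2^jy^m=0$ for all $j,m\ge0$. These monomials span all polynomials in $(y_1,y_2)$. So $h$ vanishes on the half-plane, which was arbitrary.
\end{proof}

\begin{lemma}\label{lemma:edges}
Let $\Omega\subset\RR^3$ be a convex polyhedron and $\Lambda$ the union of its closed edges. If $\|h\|_{C^1(\cO)}\le M$, then
\begin{equation*}
\|h\|_\infty\le C(\Omega,M)\,\beta^{1/15}\,,\qquad\text{where}\quad\beta=\int_\Lambda\int_\Sp|Dh(a,v)|\rd v\,|\mathrm{d}a|\,.
\end{equation*}
\end{lemma}

\begin{proof}
The planes $\{\xi\cdot(P-P')=0\}$, for distinct vertices $P,P'$, cut $\RR^3$ into finitely many open cones. For $\xi$ in one such cone, $x\cdot\xi$ is minimized and maximized on $\cO$ at two fixed vertices. Let $\Lambda'$ be a simple path of edges from the first to the second.

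Suppose first that $h\in C_c^\infty(\Omega)$, and put $r(p)=\int h(x)\delta(x\cdot\xi-p)\rd x$. Then $i\hat h(\xi)=\int e^{-ip}r'(p)\rd p$. Since $\delta'$ is homogeneous of degree $-2$, polar coordinates about $a$ give Grangeat's formula $r'(a\cdot\xi)=-4\pi\int Dh(a,v)\delta'(v\cdot\xi)\rd v$. The substitution $p=a\cdot\xi$, $a\in\Lambda'$, yields
\begin{equation}\label{eqn:grangeat}
\hat h(\xi)=4\pi i\int_{\Lambda'}\int_\Sp e^{-ia\cdot\xi}\,Dh(a,v)\,\delta'(v\cdot\xi)\rd v\;\xi\cdot\mathrm{d}a\,.
\end{equation}
Let $\chi$ be a standard bump of mass one on a ball of radius $\lambda\le1$ and center $\xi_0$ inside the cone. Integrate~\eqref{eqn:grangeat} against $\chi$, and use $\int\delta'(v\cdot\xi)\Phi\rd\xi=-\int_{v^\perp}v\cdot\nabla\Phi$. We obtain
\begin{equation*}
\Big|\int\hat h\chi\rd\xi\Big|\le C(1+|\xi_0|)\lambda^{-2}\beta\,.
\end{equation*}
By bounded pointwise approximation this holds for the given $h$ as well.

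Every $\xi$ is within $C\lambda$ of such a ball, and $\hat h$ is Lipschitz. We may assume $\beta$ small, and the choice $\lambda=\beta^{1/3}$ gives $|\hat h(\xi)|\le C(1+|\xi|)\beta^{1/3}$. So the mollification of $h$ at any scale $\lambda\le1$ is bounded by $C\lambda^{-4}\beta^{1/3}$. For small $\lambda$, every point of $\Omega$ is within $C\lambda$ of a ball of radius $\lambda$ inside $\Omega$. Hence $\|h\|_\infty\le C(\lambda+\lambda^{-4}\beta^{1/3})$, and we take $\lambda=\beta^{1/15}$. (If $\beta=0$, let $\lambda\to0$ in both steps.)
\end{proof}

\section{Inverting for optical properties from one experiment}\label{sec:inverting}

We begin with the integral form of~\eqref{eqn:RTE}. The solution of $v\cdot\nabla u+\sigma u=q$ with zero inflow is the measure $Tq$ on $\Omega\times\Sp$ given by
\begin{equation}\label{eqn:T}
\langle Tq,\zeta\rangle=\int\!\!\int_0^\infty\zeta(y+tv,v)E(y,y+tv)\rd t\;q(\mathrm{d}y,\mathrm{d}v)\,,
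\end{equation}
and its outflow is $R_\sigma q$. Let $f_b$ be the ballistic light, that is, the solution with inflow $\phi$ and $q=0$. Write $\rho=\langle f\rangle$, $\rho_b=\langle f_b\rangle$ and $S=\kappa\rho$. Then $f=f_b+TS$, and
\begin{equation}\label{eqn:integral}
\rho=\rho_b+KS\,,\qquad \psi=e^{-X\sigma}\phi+R_\sigma S\,,\qquad KS(x)=c_d\int_\Omega\frac{E(x,y)}{|x-y|^{d-1}}S(\mathrm{d}y)\,,
\end{equation}
with $c_d=1/|\Sp^{d-1}|$. For each $y$,
\begin{equation*}
c_d\int_\Omega\sigma(x)\frac{E(x,y)}{|x-y|^{d-1}}\rd x=1-\int_\Sp E_+(y,v)\rd v\le1-e^{-\|\sigma\|_\infty\diam\Omega}\,.
\end{equation*}
So $\kappa K$ is a contraction on finite measures, and~\eqref{eqn:integral} has a unique solution, which is nonnegative.

When two media are compared, we mark their quantities with the indices $1,2$ and put $h=\sigma_1-\sigma_2$. We let $\mathcal{M}$ be the set of media with $\|\sigma\|_{C^3}+\|\kappa\|_{C^1}+\|1/\kappa\|_\infty\le M$, for an arbitrary fixed $M$.

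\begin{definition}\label{def:admissible}
An illumination is \emph{admissible at} $a\in\partial\Omega$ if, for some $r>0$, it is a sum $\phi'+\phi''$ of two nonnegative measures of the following kinds.
\begin{itemize}
\item[1.] $\phi'$ is carried by lines that miss the ball $B(a,r)$.
\item[2.] $\phi''=p(y,v)\,m(\mathrm{d}y)\rd v$, where $m$ is a finite measure on $\partial\Omega\setminus B(a,2r)$. The function $p$ vanishes off $\Gamma_-$, and it is bounded and Lipschitz in $v\in\Sp$, uniformly in $y$.
\end{itemize}
\end{definition}

Examples are a pencil beam whose line does not contain $a$, a point source away from $a$ with a Lipschitz angular profile, and any bounded intensity $f|_{\Gamma_-}$ that is Lipschitz in $v$ and vanishes for $x$ near $a$. An illumination admissible at $a$ is admissible at all nearby points, with radius $r/2$. It gives no mass to the lines that enter $\Omega$ within $B(a,r)$.

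\begin{lemma}\label{lemma:source}
For any illumination, $\rho\ge c>0$ on $\Omega$. If the illumination is admissible at $a$, then $\rho$ and $S$ are $C^{1/2}$ functions on $\cO\cap B(a,r/2)$. For fixed $\phi$, the constant $c$, the mass of $\rho$ and the H\"older norms are bounded uniformly on $\mathcal{M}$.
\end{lemma}

\begin{proof}
The mass of $S$ is bounded above by the Neumann series and below by the mass of $\kappa\rho_b$. The kernel of $K$ is bounded below, so $\rho\ge KS\ge c$.

In $B(a,r)$ only $\phi''$ contributes to $\rho_b$, and
\begin{equation*}
\rho_b(x)=c_d\int p\Big(y,\frac{x-y}{|x-y|}\Big)\frac{E(x,y)}{|x-y|^{d-1}}\,m(\mathrm{d}y)
\end{equation*}
is Lipschitz there. The part of $S$ outside a ball contributes to $KS$ a function that is Lipschitz on any smaller concentric ball. Since $|x|^{1-d}$ is locally in $L_{4/3}$, Young's inequality shows that $K$ maps measures to $L_{4/3}$, then $L_{4/3}$ to $L_2$, $L_2$ to $L_4$, and $L_4$ to $L_\infty$. Four steps on shrinking balls show that $\rho$ is bounded on $B(a,3r/4)$. Finally, the kernel has gradient $O(|x-y|^{-d})$, so $K$ maps bounded functions to functions with modulus of continuity $O(t\log(1/t))$.
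\end{proof}

The scattering coefficient is easy to find once the attenuation is known.

\begin{lemma}\label{lemma:kappa}
If two media have the same $\sigma$ and produce the same $\psi$ from the same illumination, then they have the same $\kappa$.
\end{lemma}

\begin{proof}
By~\eqref{eqn:integral}, $R_\sigma(S_1-S_2)=0$. Lemma~\ref{lemma:dual} gives $S_1=S_2$, and then~\eqref{eqn:integral} gives $\rho_1=\rho_2$. Since $\rho_1\ge c$, we get $\kappa_1=\kappa_2$.
\end{proof}

\subsection{The light from an edge}\label{sec:edge}

Let $a\in\partial\Omega$, and let $\Pi$ be a supporting hyperplane at $a$, with unit normal $\nu$ pointing toward $\Omega$. Call a direction $v$ \emph{good} if the ray from $a$ in direction $v$ meets $\Omega$ and leaves it at a point near which $\partial\Omega$ is smooth. By convexity this exit is transversal.

Let $g$ be a smooth function with compact support in the open set of good directions. For $z\in\Pi$ near $a$ and $v$ near the support of $g$, the exit point $b=b(z,v)$ of $\ell(z,v)$ is smooth in $(z,v)$. Define
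\begin{equation}\label{eqn:G}
G(z)=c_d\int_\Omega\frac{A(z,y,\omega)}{|y-z|^{d-1}}\,S(\mathrm{d}y)\,,\qquad\omega=\frac{y-z}{|y-z|}\,,
\end{equation}
with the smooth amplitude
\begin{equation}\label{eqn:A}
A(z,y,v)=g(v)\exp\Big(-v\cdot(b-y)\int_0^1\sigma(y+t(b-y))\rd t\Big)\,.
\end{equation}
Note that $A(z,y,\omega)=g(\omega)E_+(y,\omega)$. Thus $G(z)$ is the outgoing scattered intensity on the lines through $z$, averaged against $g$.

For fixed $y$, the map $z\mapsto v=\omega$ satisfies $\mathrm{d}v=c_d(\nu\cdot v)|y-z|^{1-d}\rd z$. So~\eqref{eqn:R} and~\eqref{eqn:integral} give, for any bounded $\chi$ on $\Pi$ supported near $a$,
\begin{equation}\label{eqn:G_data}
\int_\Pi\chi\,G\rd z=\langle\psi,g_\chi\rangle\,,\qquad g_\chi(\ell(z,v))=\frac{\chi(z)g(v)}{\nu\cdot v}\,,
\end{equation}
provided $\phi$ gives no mass to the support of $g_\chi$. This is the case when $\phi$ is admissible at $a$, since these lines enter $\Omega$ near $a$. Then $G$ is known from the data.

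Now let $\Omega$ be a convex polygon or polyhedron. An \emph{edge point} is a vertex if $d=2$, and an interior point of an edge if $d=3$. Near an edge point $a$, the domain coincides with a wedge
\begin{equation*}
V=\{y:\ n_1\cdot(y-a)<0\,,\ n_2\cdot(y-a)<0\}\,,
\end{equation*}
where $n_1,n_2$ are the outer unit normals of the two faces at $a$. We take $\Pi$ orthogonal to $n_1+n_2$. Let $e$ be the vector in the span of $n_1,n_2$ with $n_1\cdot e=1$ and $n_2\cdot e=-1$. It is parallel to $\Pi$. Put
\begin{equation*}
\Delta_sG=G(a+se)+G(a-se)-2G(a)\,,\qquad\gamma(v)=\frac1{|n_1\cdot v|}+\frac1{|n_2\cdot v|}\,.
\end{equation*}
The following lemma is the main tool of the paper. It assumes no regularity of $S$ away from $a$.

\begin{lemma}\label{lemma:kink}
Let $0<\eta\le\eta_0(\Omega)$, and suppose that $\Omega$ coincides with $V$ in $B(a,\eta)$. Let $S$ be a finite nonnegative measure on $\Omega$ that is a $C^{1/2}$ function in $B(a,\eta)$. Let $A(z,y,v)$ be any $C^3$ function of $z\in\Pi\cap B(a,\eta^3)$, $y\in\cO$, $v\in\Sp$ that vanishes unless $n_1\cdot v,\,n_2\cdot v\le-\eta/2$. Define $G$ by~\eqref{eqn:G}. Then $|G(z)-G(z')|\le L|z-z'|^{1/2}$, and for $0<s|e|<\eta^3$,
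\begin{equation}\label{eqn:kink}
\Big|\Delta_sG+s\,S(a)\int_\Sp A(a,a,v)\gamma(v)\rd v\Big|\le Ls^{3/2}\,.
\end{equation}
Here $L=C\eta^{-4}\|A\|_{C^3}$, and $C$ depends only on $\Omega$, the mass of $S$ and its H\"older norm in $B(a,\eta)$.
\end{lemma}

\begin{proof}
Take $a=0$ and $\|A\|_{C^3}=1$. The $z$-derivatives of order $j\le2$ of the kernel in~\eqref{eqn:G} are $O(|y-z|^{1-d-j})$. This gives the H\"older bound, as in Lemma~\ref{lemma:source}. It also shows that the part of $S$ outside $B(0,\eta)$ contributes $O(\eta^{-4}s^2)$ to $\Delta_sG$.

Inside $B(0,\eta)$, replace $A(z,y,v)S(y)$ by $A(z,0,v)S(0)$. As a function of $(z,v)$, the difference has $C^2$ norm $O(|y|^{1/2})$. Its contribution to $\Delta_sG$ is therefore at most
\begin{equation*}
C\int_{|y|>2s|e|}s^2|y|^{\frac12-1-d}\rd y+Cs^{1/2}\sup_z\int_{|y|\le2s|e|}|y-z|^{1-d}\rd y\le Cs^{3/2}\,.
\end{equation*}

In polar coordinates about $z$, the remaining term equals
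\begin{equation*}
S(0)\int_\Sp A(z,0,v)\big(t_1(z,v)-t_0(z,v)\big)\rd v\,.
\end{equation*}
Here $t_1$ is the time at which the ray $z+tv$ leaves $B(0,\eta)$, and $t_0$ is the time at which it enters $V$:
\begin{equation*}
t_0(se,v)=\frac{s}{|n_1\cdot v|}\,,\qquad t_0(-se,v)=\frac{s}{|n_2\cdot v|}\,,\qquad t_0(0,v)=0\,.
\end{equation*}
We have $t_0=O(\eta^2)<t_1$. The function $t_1$ is smooth in $z$, with $C^2$ norm $O(1/\eta)$. Hence $\Delta_s(At_1)=O(s^2/\eta)$, while $\Delta_s(At_0)=s\gamma(v)A(0,0,v)+O(s^2/\eta)$. This proves~\eqref{eqn:kink}.
\end{proof}

Suppose that $\phi$ is admissible at $a$. For the amplitude~\eqref{eqn:A}, Lemmas~\ref{lemma:source} and~\ref{lemma:kink} give
\begin{equation}\label{eqn:limit}
-\lim_{s\downarrow0}\frac{\Delta_sG}{s}=S(a)\int_\Sp g(v)\gamma(v)\,e^{-D\sigma(a,v)}\rd v\,.
\end{equation}

The factor $S(a)$ can be read from the short chords that cut off the edge. Take $a=0$. Consider the open set of lines that enter $V$ through one face and leave it through the other. Fix a Lipschitz function $g^1$ with compact support in this set, normalized by $\int_V\int_\Sp g^1(\ell(y,v))\rd v\rd y=1$, and put $g^s(\ell)=s^{-d}g^1(\ell/s)$. For $\eta\le r/2$ and $s\le c\eta$, the lines in the support of $g^s$ meet $\Omega$ only within distance $O(s)$ of $a$. They carry no inflow, and $E_+=1+O(s)$ on them. By~\eqref{eqn:R} and Lemma~\ref{lemma:source},
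\begin{equation}\label{eqn:S_edge}
\langle\psi,g^s\rangle=S(a)+O(s^{1/2})\,,\qquad\|g^s\|_\Lip\le Cs^{-d-1}\,.
\end{equation}

\subsection{Three dimensions}

\begin{theorem}\label{thm:3d}
Let $d=3$, and assume one of the following.
\begin{itemize}
\item[(a)] $\Omega$ is a convex polyhedron and $\phi$ is admissible at one edge point.
\item[(b)] $\Omega$ is any bounded convex domain and $\phi$ is a pencil beam.
\end{itemize}
Then two media that produce the same $\psi$ from $\phi$ are equal. In case (a), $\sigma_1=\sigma_2$ holds even if the two media are probed by different illuminations, both admissible at that point.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:kappa} it suffices to show $h=0$.

(a) Admissibility holds on a segment $I$ of the edge. Let $a\in I$. By~\eqref{eqn:S_edge}, $S_1(a)=S_2(a)$, and this number is positive. By~\eqref{eqn:G_data} and continuity, $G_1=G_2$ near $a$ for every $g$. So~\eqref{eqn:limit} gives $Dh(a,v)=0$ for all good $v$. The good directions are dense among those whose ray meets $\Omega$, and $Dh(a,\cdot)$ is continuous on the latter set. For all other directions $Dh(a,v)=0$ trivially. Lemma~\ref{lemma:segment} gives $h=0$.

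(b) We separate the single scattering by its support, as in~\cite{CS}. Let the beam have unit mass and run along the chord $x_t=x_0+tv_0$, $0<t<l$. Then $S$ is the sum of the measure $m(t)\rd t$ on the chord, where $m(t)=\kappa(x_t)E(x_0,x_t)>0$, and the integrable function $\kappa KS$.

Let $Z$ be the set of lines $\ell(x_t,v)$ with $v\ne\pm v_0$. It is parametrized injectively by $(t,v)$, and it is a null set in the four-dimensional space of lines. The measure $R_\sigma(\kappa KS)$ is absolutely continuous, and $\phi$ gives no mass to $Z$. So the restriction of $\psi$ to $Z$ is $m(t)e^{-D\sigma(x_t,v)}\rd t\rd v$.

If $\psi_1=\psi_2$, it follows by continuity that $Dh(x_t,v)=\log(m_1(t)/m_2(t))$ for all $t$ and $v$. Taking $v=\pm v_0$ gives $\int_t^lh(x_{t'})\rd t'=\int_0^th(x_{t'})\rd t'$ for all $t$. So $h$ vanishes on the chord, and $m_1=m_2$. Thus $Dh(x_t,v)=0$ for all $t$ and $v$, and Lemma~\ref{lemma:segment} gives $h=0$.
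\end{proof}

If $\phi$ is admissible on all edges of a polyhedron, every step of the recovery is an explicit formula. The steps are collected in Algorithm~\ref{alg:one}.

\begin{algorithm}
\KwData{one pair $(\phi,\psi)$, with $\phi$ admissible on all edges.}
\KwResult{the medium $(\sigma,\kappa)$.}
Step I: find $S(a)$ on the edges from~\eqref{eqn:S_edge}\;
Step II: find $D\sigma(a,v)$ on the edges from~\eqref{eqn:G_data} and~\eqref{eqn:limit}\;
Step III: find $\sigma$ from~\eqref{eqn:grangeat}, read in the sense of distributions in $\xi$\;
Step IV: find $S$ from $R_\sigma S=\psi-e^{-X\sigma}\phi$, using~\eqref{eqn:adjoint}\;
Step V: set $\kappa=S/(\rho_b+KS)$.
\caption{Recovery from one experiment in a convex polyhedron}\label{alg:one}
\end{algorithm}

\begin{remark}
The recovery of $\sigma$ in case (a) uses only that $S$ is a finite measure which is positive and $C^{1/2}$ near an edge point. Together with Lemma~\ref{lemma:dual}, it therefore solves the identification problem of emission tomography for such sources in a convex polyhedron. In a disk that problem has radial counterexamples~\cite{Stefanov}.
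\end{remark}

\subsection{Two dimensions}

In the plane, $\psi$ assigns two numbers to each unoriented line, and there are two unknown functions. So the problem is formally determined. Single scattering can no longer be separated by its support, and~\eqref{eqn:limit} gives only one fan of line integrals per vertex. We show that the singularity at one point determines $X\sigma$ to infinite order at its fan, and that this is enough.

\begin{theorem}\label{thm:2d}
Let $d=2$, and let two media produce the same $\psi$ from $\phi$. Assume one of the following.
\begin{itemize}
\item[(a)] $\Omega$ is a convex polygon, $\phi$ is admissible at a vertex $a$, and the media agree near a closed side ending at $a$.
\item[(a$'$)] $\Omega$ and $\phi$ are as in (a), and both media are critical and real analytic near a closed side ending at $a$.
\item[(b)] $\Omega$ is smooth and strictly convex, $\phi$ is a pencil beam, and the media agree near its entry point $a$.
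\end{itemize}
Then the two media are equal.
\end{theorem}

\begin{proof}
Choose coordinates with $a=0$, $\Pi=\{x_2=0\}$ and $\Omega\subset\{x_2>0\}$. In all cases $\cO\cap\Pi=\{0\}$. So the diameter of the cap $P_r=\Omega\cap\{x_2<r\}$ tends to zero with $r$.

\emph{Step 1: the sources agree near $a$.} Let $u=f_1-f_2$. Subtracting the two equations gives
\begin{equation*}
u=T_1q\,,\qquad R_{\sigma_1}q=\psi_1-\psi_2=0\,,\qquad\text{where}\quad q=S_1-S_2-hf_2\,.
\end{equation*}
Write $|\cdot|_r$ for the total variation on $P_r\times\Sp$. We claim that
\begin{equation}\label{eqn:cap}
|u|_r\le C\diam(P_r)\,|q|_r\,.
\end{equation}
Test $u$ against a bounded $\zeta$ that vanishes outside $P_r\times\Sp$. For directions with $v_2\ge0$, only points $y\in P_r$ contribute to~\eqref{eqn:T}. For directions with $v_2<0$, subtract $\langle R_{\sigma_1}q,g\rangle=0$, where $g(\ell)=\int_\ell\zeta/E_{1,+}$. This replaces the inner integral in~\eqref{eqn:T} by $-\int_{-\infty}^0\zeta(y+tv,v)E_1(y,y+tv)^{-1}\rd t$, and again only $y\in P_r$ contribute. This proves~\eqref{eqn:cap}.

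If the media agree in $P_r$, then $q=\kappa_1\langle u\rangle$ there, and~\eqref{eqn:cap} forces $|u|_r=0$ for small $r$. So in cases (a) and (b) there is a ball $B$ centered at $0$ in which $h=0$ and $S_1=S_2$.

\emph{Step 2: case (a$\,'$) reduces to case (a).} In the critical case $q=\sigma_1\langle u\rangle+h\rho_2-hf_2$. Suppose that $h=h_k+O(|x|^{k+1})$, with $h_k$ a homogeneous polynomial of degree $k\ge0$. Since $\rho_2$ is bounded near $0$, we have $|f_2|_r=O(r^2)$, and~\eqref{eqn:cap} gives $|u|_r=O(r^{k+3})$.

Test $R_{\sigma_1}q=0$ against $g^1(\ell/s)$, with $g^1$ as in~\eqref{eqn:S_edge} but not normalized. On these short chords there is no inflow, so $f_2=O(s)$. The terms $\sigma_1\langle u\rangle$ and $hf_2$ thus contribute $O(s^{k+3})$. Dividing by $s^{k+2}$ and letting $s\to0$ leaves
\begin{equation*}
\rho_2(0)\int_V\int_\Sp g^1(\ell(y,v))h_k(y)\rd v\rd y=0\,.
\end{equation*}
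So $h_k$ has integral zero over every chord of $V$. Write $h_k=\sum_jc_j\xi_1^j\xi_2^{k-j}$ in linear coordinates whose axes are the sides of $V$. The chord from $(\alpha_1,0)$ to $(0,\alpha_2)$ gives $\sum_jc_j\,j!\,(k-j)!\,\alpha_1^j\alpha_2^{k-j}=0$ for all $\alpha_1,\alpha_2>0$, so $h_k=0$. By induction $h$ vanishes to infinite order at $0$. By analyticity it vanishes near the side.

\emph{Step 3: $Xh$ vanishes to infinite order at the fan.} Write $z=(s,0)$. Let $J$ be an open arc whose closure consists of good directions and, in case (b), does not contain the direction $v_0$ of the beam. For $v\in J$ and small $s$ put
\begin{equation*}
F(s,v)=1-e^{Xh(\ell(z,v))}\,.
\end{equation*}
This function is smooth, because $h=0$ in $B$ and the exit point is smooth. If $y\in B\cap\Omega$ lies on $\ell(z,v)$, then $h$ vanishes on this line before $y$. Hence
\begin{equation}\label{eqn:factor}
E_{1,+}(y,v)-E_{2,+}(y,v)=F(s,v)E_{1,+}(y,v)\,.
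\end{equation}
Assume that $F=s^k\tilde F$ with $\tilde F$ smooth, which is true for $k=0$. We show that $\tilde F(0,\cdot)=0$ on $J$, so that $k$ can be increased by one.

Take $g\in C_c^\infty(J)$. By~\eqref{eqn:G_data}, $G_1=G_2$ for almost all small $s$. The parts of $S_1$ and $S_2$ outside $B$ contribute smooth functions of $s$. By~\eqref{eqn:factor} and Step~1, $s^k\tilde G(s)$ therefore equals a smooth function almost everywhere, where
\begin{equation*}
\tilde G(s)=c_2\int_{B\cap\Omega}\frac{\tilde F(s,\omega)A_1(z,y,\omega)}{|y-z|}\,S_1(\mathrm{d}y)\,.
\end{equation*}
We shall see that $\tilde G$ is bounded. The smooth function is then $O(s^k)$, and so $\tilde G$ itself equals a smooth function almost everywhere.

In case (a), apply Lemma~\ref{lemma:kink} to the amplitude $\tilde FA_1$. It shows that $\tilde G$ is continuous, hence smooth, so its second difference is $O(s^2)$. Then~\eqref{eqn:kink} gives
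\begin{equation*}
S_1(0)\int_\Sp g(v)\tilde F(0,v)\gamma(v)e^{-D\sigma_1(0,v)}\rd v=0\,.
\end{equation*}
Since $S_1(0)>0$ and $g$ is arbitrary, $\tilde F(0,\cdot)=0$ on $J$.

In case (b), $S_1$ is the sum of a measure $m(t)\rd t$ on the beam $\{tv_0\}$, with $m$ continuous and positive, and the function $\kappa_1K_1S_1$. The operator $K_1$ maps the beam measure to a function with a logarithmic singularity. The Young inequalities in the proof of Lemma~\ref{lemma:source} then give $\kappa_1K_1S_1\in L_4$. The kernel in $\tilde G$ depends continuously on $s$ in $L_{4/3}$, so this part of $\tilde G$ is continuous. For the beam part let $\pm s>0$, put $e_1=(1,0)$ and substitute $t=|s|\tau$. This part becomes
\begin{equation*}
c_2\int\frac{\tilde F(s,\omega_\pm)A_1(z,|s|\tau v_0,\omega_\pm)}{|\tau v_0\mp e_1|}\,m(|s|\tau)\rd\tau\,,\qquad\omega_\pm=\frac{\tau v_0\mp e_1}{|\tau v_0\mp e_1|}\,.
\end{equation*}
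As $\tau$ runs over $(0,\infty)$, $\omega_\pm$ sweeps the arc from $\mp e_1$ to $v_0$. The arc $J$ lies compactly in exactly one of these two arcs. For one sign of $s$ the integral is zero. For the other sign, $\tau$ stays in a fixed compact set, and as $s\to0$ the integral tends to the integral of $g\tilde F(0,\cdot)$ against a positive weight on $J$. So $\tilde G$ has finite one-sided limits at $0$, and they must agree. As $g$ is arbitrary, again $\tilde F(0,\cdot)=0$ on $J$.

By induction, $Xh(\ell(z,v))$ vanishes to infinite order at $s=0$ for all $v\in J$.

\emph{Step 4: conclusion.} We use the moment argument of Strichartz~\cite{Strichartz}. Describe the lines by $x_1=s+px_2$. Among the rays from $0$ that meet $\Omega$, Step~3 covers all but finitely many. The covered slopes $p$ thus form finitely many adjacent open intervals. Recall that $h=0$ for small $x_2$, and put
\begin{equation*}
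M_k(p)=\int x_2^{-k}\,h(px_2,x_2)\rd x_2\,.
\end{equation*}
If $\chi$ is smooth with compact support in one of the intervals, Step~3 gives
\begin{equation*}
0=\partial_s^k\Big|_{s=0}\iint\chi(p)h(s+px_2,x_2)\rd x_2\rd p
=\partial_s^k\Big|_{s=0}\int\chi\Big(\frac{x_1-s}{x_2}\Big)\frac{h(x)}{x_2}\rd x
=(-1)^k\!\int\chi^{(k)}M_k\rd p\,.
\end{equation*}
So every $M_k$ is a polynomial on every interval. If all these polynomials vanish on an interval, the Weierstrass theorem in the variable $1/x_2$ gives $h=0$ in the corresponding sector.

This happens for an outermost interval, because all $M_k$ vanish near its outer end. In case (a) this holds since $h=0$ near the side. In case (b) it holds since rays with large $|p|$ meet $\Omega$ only inside $B$. Now suppose $h=0$ in one sector, and let $p_\ast$ be the slope that separates it from the next. As $h$ is smooth, it vanishes to infinite order on the ray of slope $p_\ast$. The exit point of the ray is Lipschitz in $p$ near $p_\ast$, so all $M_k$ vanish to infinite order at $p_\ast$. Being polynomials, they vanish on the next interval. After finitely many steps $h=0$ in $\Omega$, and Lemma~\ref{lemma:kappa} gives $\kappa_1=\kappa_2$.
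\end{proof}

\section{Error analysis}\label{sec:error}

In this section $\Omega\subset\RR^3$ is a convex polyhedron, and $\phi$ is admissible at every point of the union $\Lambda$ of its closed edges. We compare two media in $\mathcal{M}$, and $\varepsilon>0$ is an upper bound for $\|\psi_1-\psi_2\|_\ast$. Constants $C,c$ depend only on $\Omega$, $\phi$ and $M$. By compactness of $\Lambda$, the radius and the bounds in Lemma~\ref{lemma:source} can be taken uniform along $\Lambda$.

We follow the error through Algorithm~\ref{alg:one}. There are three things to do:
\begin{itemize}
\item[1.] bound $Dh$ on the rays from the edges, apart from a small set on which the geometry degenerates;
\item[2.] pass from $Dh$ to $h$;
\item[3.] pass from $h$ to $\kappa_1-\kappa_2$.
\end{itemize}
The second is Lemma~\ref{lemma:edges}. We do the first in Lemma~\ref{lemma:rays} and the third in Theorem~\ref{thm:stability}.

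\begin{lemma}\label{lemma:rays}
There is an absolute constant $\mu_0>0$ such that
\begin{equation*}
\int_\Lambda\int_\Sp|Dh(a,v)|\rd v\,|\mathrm{d}a|\le C\varepsilon^{\mu_0}\,.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. Let $\eta$ be small. Consider pairs $(a,v_0)$ whose ray meets $\Omega$, and let $b$ be the exit point of the ray. Call the pair \emph{regular} if
\begin{equation*}
\operatorname{dist}(a,\text{vertices})\ge\eta^{1/2}\,,\qquad n_1\cdot v_0\,,\ n_2\cdot v_0\le-\eta\,,\qquad\operatorname{dist}(b,\Lambda)\ge\eta\,.
\end{equation*}
Along the edge of $a$, the distance to the plane of any face that does not contain this edge is affine, nonnegative and not identically zero. Under the first condition it is therefore at least $c\eta^{1/2}$. It follows that $\Omega$ coincides with $V$ in $B(a,\eta)$, that $|b-a|\ge c\eta^{1/2}$, and that $n(b)\cdot v_0\ge c\eta^{1/2}$.

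The directions from $a$ to $\Lambda$ lie on finitely many great circles. If the first condition holds and the third fails, $v_0$ is within $C\eta^{1/2}$ of one of them. So the pairs that are not regular have measure $O(\eta^{1/2})$.

Fix a regular pair. If $|z-a|,|v-v_0|\le\eta^3$, the line $\ell(z,v)$ enters $\Omega$ within $C\eta^2$ of $a$. It leaves within $C\eta^2$ of $b$, through the same face. Let $g\ge0$ be a standard bump of radius $\eta^3$ at $v_0$, normalized by $\int g\gamma\rd v=1$. The exit point $b(z,v)$ is a rational function with denominator $n(b)\cdot v\ge c\eta^{1/2}$. Hence there is an absolute constant $N\ge1$ such that, for both media,
\begin{equation*}
L\le C\eta^{-N}\quad\text{in Lemma~\ref{lemma:kink}}\,,\qquad\|g_\chi\|_\Lip\le C\eta^{-N}\|\chi\|_\Lip\quad\text{in~\eqref{eqn:G_data}}\,.
\end{equation*}
We now choose $\eta=\varepsilon^{1/(21(N+1))}$, $\lambda=\varepsilon^{2/7}$ and $s=\varepsilon^{2/21}$. Both $\lambda$ and $s$ are $o(\eta^3)$.

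Let $|z-a|\le\eta^3/2$, and use~\eqref{eqn:G_data} with a bump $\chi$ of mass one and radius $\lambda$ at $z$. With the H\"older bound of Lemma~\ref{lemma:kink} we get
\begin{equation*}
|G_1(z)-G_2(z)|\le C\eta^{-N}(\lambda^{1/2}+\varepsilon\lambda^{-3})\le C\eta^{-N}\varepsilon^{1/7}\,.
\end{equation*}
Then~\eqref{eqn:kink} gives
\begin{equation*}
\Big|\int_\Sp g\gamma\,\big(S_1(a)e^{-D\sigma_1(a,v)}-S_2(a)e^{-D\sigma_2(a,v)}\big)\rd v\Big|\le C\eta^{-N}\big(s^{1/2}+\varepsilon^{1/7}s^{-1}\big)\le C\eta\,.
\end{equation*}
By~\eqref{eqn:S_edge}, $|S_1(a)-S_2(a)|\le C(s^{1/2}+\varepsilon s^{-4})\le C\eta$. On the support of $g$, each $D\sigma_j(a,\cdot)$ varies by $O(\eta^2)$. Since $S_j(a)$ and $e^{-D\sigma_j}$ are bounded above and below, we conclude that $|Dh(a,v_0)|\le C\eta$.

On the remaining pairs $Dh$ is bounded. So the integral is at most $C\eta^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:stability}
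There is an absolute constant $\mu\in(0,1)$ with the following property. Let $\Omega\subset\RR^3$ be a convex polyhedron, and let $\phi$ be admissible at every point of its closed edges. Then any two media in $\mathcal{M}$ satisfy
\begin{equation}\label{eqn:stability}
\|\sigma_1-\sigma_2\|_\infty+\|\kappa_1-\kappa_2\|_\infty\le C(\Omega,\phi,M)\,\|\psi_1-\psi_2\|_\ast^{\mu}\,.
\end{equation}
The bound for $\sigma_1-\sigma_2$ also holds if the media are probed by two different illuminations of this kind, with $C$ depending on both.
\end{theorem}

\begin{proof}
Lemmas~\ref{lemma:edges} and~\ref{lemma:rays} give $\|h\|_\infty\le C\varepsilon^{\mu_0/15}$. Their proofs did not use that the two illuminations are the same.

Now let the illuminations be the same. Put $\delta=\varepsilon+\|h\|_\infty$, which we may assume to be small. All attenuation factors of the two media differ by $O(\|h\|_\infty)$, so~\eqref{eqn:integral} gives $\|R_{\sigma_1}(S_1-S_2)\|_\ast\le C\delta$. Take $\zeta\in C^{1/2}(\cO)$, extend it to $\RR^3$, and apply Lemma~\ref{lemma:dual} to its mollification at scale $\lambda=\delta^{2/7}$. Since the masses of $S_j$ are bounded,
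\begin{equation}\label{eqn:weak}
|\langle S_1-S_2,\zeta\rangle|\le C(\delta\lambda^{-3}+\lambda^{1/2})\|\zeta\|_{C^{1/2}}\le C\delta^{1/7}\|\zeta\|_{C^{1/2}}\,.
\end{equation}
By~\eqref{eqn:integral} again, up to an error $O(\delta)$ in total variation,
\begin{equation*}
(\kappa_1-\kappa_2)\rho_2=(S_1-S_2)-\kappa_1K_1(S_1-S_2)\,.
\end{equation*}
Test this identity against $\kappa_1-\kappa_2$. The operator $K_1$ is symmetric and maps $L_\infty$ to $C^{1/2}(\cO)$, so~\eqref{eqn:weak} applies to both terms on the right. As $\rho_2\ge c$, we get $\|\kappa_1-\kappa_2\|_2^2\le C\delta^{1/7}$. The Lipschitz bound on $\kappa_1-\kappa_2$ gives $\|\kappa_1-\kappa_2\|_\infty^5\le C\|\kappa_1-\kappa_2\|_2^2$, which completes the proof.
\end{proof}

We close the section with two consequences for online learning in a polyhedron. First, a pencil beam drawn from a density on $\Gamma_-$ misses the edges almost surely. By~\eqref{eqn:stability}, its mismatch then controls the error of every iterate in $\mathcal{M}$, however far the initial guess was from the true medium. So a stopping test on the mismatch of one sample is sound. The test in~\cite{CLL} uses the gradient of the sample loss instead, and we do not claim that a small gradient implies a small mismatch.

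Second, the norm $\|\cdot\|_\ast$ allows for finite detectors and finitely many photons. Launch $n$ independent photons from one source $\phi$ of unit mass, and count the outgoing ones in $O(\lambda^{-4})$ cells of $\Gamma_+$ of diameter $\lambda=n^{-1/6}$. By the Cauchy--Schwarz inequality, the normalized histogram $\psi^{(n)}$ satisfies
\begin{equation*}
\mathbb{E}\|\psi^{(n)}-\psi\|_\ast\le C(\lambda+\lambda^{-2}n^{-1/2})\le Cn^{-1/6}\,.
\end{equation*}
Suppose the true medium is in $\mathcal{M}$, and choose a medium in $\mathcal{M}$ that minimizes the $\|\cdot\|_\ast$ mismatch to $\psi^{(n)}$ up to $n^{-1/6}$. By~\eqref{eqn:stability} and Jensen's inequality its expected error is $O(n^{-\mu/6})$. Thus a number of photons polynomial in the inverse accuracy, all from one fixed source, recovers both coefficients.

\section{Examples}\label{sec:examples}

\subsection{The online test problem}
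The nonlinear experiment of~\cite{CLL} uses the unit square, a critical medium given by a positive constant plus two Gaussians, and $1000$ random pencil beams. A line that meets the open square cannot contain both ends of a side. So every pencil beam is admissible at an end of every side, and Theorem~\ref{thm:2d}(a$'$) applies. For the continuous problem, each of the $1000$ beams alone determines this medium among all critical media that are analytic near one side. For the absorption experiment of~\cite{CLL}, Theorem~\ref{thm:2d}(a) gives the same conclusion among all media that agree with the true one near a side, even if the scattering coefficient is unknown elsewhere.

\subsection{Illuminations that fail}
Some hypothesis on $\phi$ is necessary, and it is not enough to exclude constants. Let $\Omega$ be any convex domain that contains the closed ball $\overline{B(0,r)}$, and let $\sigma=\kappa=\sigma_0$ be constant. Write $x\wedge v$ for the angular momentum. Let $w$ be a smooth odd function of it that vanishes for $|x\wedge v|\le r$, and put
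\begin{equation*}
f(x,v)=1+w(x\wedge v)\,e^{-\sigma_0\,x\cdot v}\,.
\end{equation*}
The map $v\mapsto2(v\cdot x)x/|x|^2-v$ preserves $x\cdot v$ and reverses $x\wedge v$, so $\langle f\rangle=1$. Hence $v\cdot\nabla f=\sigma_0(\langle f\rangle-f)$, and $f$ solves~\eqref{eqn:RTE}. It is positive if $w$ is small.

In $B(0,r)$ we have $f\equiv1$. So $f$ also solves~\eqref{eqn:RTE} for every critical medium that equals $\sigma_0$ outside this ball. These smooth positive illuminations span an infinite-dimensional space, and all of them together do not determine the medium.

\subsection{What remains open}
Our results assume isotropic scattering that is positive up to the boundary, and outgoing data resolved in both position and direction. The exponent $\mu$ is small and has not been optimized. The constant in~\eqref{eqn:stability} grows with the optical thickness, as one expects from~\cite{CLW,DFRV}. In two dimensions we have no stability estimate, and we do not know whether the assumptions on the media near the boundary can be removed. We also do not know whether one diffuse localized source determines the medium in a smooth domain.

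\end{document}
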